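# THE EXACT RADIUS OF LOCAL GAUSSIAN APPROXIMATION TO DENSITY EXPERIMENTS UNDER WEIGHTED VARIATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

Mason (2001) showed that a sample from a density near a known one is asymptotically equivalent to a Brownian bridge with the centered log-density as drift. His neighborhoods have radius $n^{-1/2}$ in the variation weighted by $(s(1-s))^{1/p}$, $2<p<\infty$, or radius $o(n^{-1/3})$ in ordinary variation. We determine how far these radii can be enlarged. For likelihood ratios bounded by 2, the deficiency distance on the weighted ball of radius $\gamma\le1$ has exact order $\min\{1,n^{1/p}\gamma+n^{1/6}\gamma^{4/3}\}$, so the critical radius is $n^{-1/\min(p,8)}$. On these balls Mason's experiment is, up to constants, the nearest Gaussian shift at every radius if and only if $p\le8$. With his centering condition in place of the bound on the likelihood ratio, the critical radius is $n^{-1/\min(p,3)}$. It is $n^{-1/8}$ for ordinary variation, and $n^{-1/(4\alpha+2)}$ for uniform neighborhoods in a Hölder class of order $1/2<\alpha\le1$.

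AMS subject classifications: 62B15, 62G07, 60F17.
Keywords and phrases: equivalence of experiments, KMT, weighted variation, lower bounds.

## 1 Introduction and statements of main results

Let $X_1,\dots,X_n$ be independent with an unknown positive density $f$ on $(0,1)$, where $\phi=\log f$ is square integrable. Call this experiment $\mathcal E_{0,n}$. Write $\|g\|_q$ for the $L^q(0,1)$ norm, $\|g\|=\|g\|_2$, $\bar g=\int g$ and $\operatorname{Var}g=\|g-\bar g\|^2$. Near the uniform density, the natural Gaussian counterpart of $\mathcal E_{0,n}$ is the experiment $\mathcal E_{1,n}$ of observing

$$Z(t)=n\int_0^t(\phi(s)-\bar\phi)\,ds+n^{1/2}B(t),\qquad 0\le t\le1,\tag{1}$$

with $B$ a Brownian bridge. The quantile transformation reduces any other known center $f_0$ to this case, with $f$ standing for the likelihood ratio composed with $F_0^{-1}$.

The *deficiency distance* $\Delta(\mathcal E,\mathcal E';\mathcal F)$ is the infimum of those $\varepsilon$ for which Markov kernels carry each experiment to the other with error at most $\varepsilon$ at every $f\in\mathcal F$. Errors are measured by $\sup_A|P(A)-Q(A)|$.

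For $2<p\le\infty$ and left continuous $g$ of locally bounded variation, set

$$V_p(g)=\int_0^1(s(1-s))^{1/p}\,|dg|(s).$$

Thus $V_\infty$ is the ordinary variation. Minkowski's inequality, applied to $g(t)-\bar g=\int(1\{t>s\}-1+s)\,dg(s)$, gives

$$\|g-\bar g\|_p\le V_p(g).\tag{2}$$

Consider the following conditions on classes $\mathcal F_n$ containing the uniform density, and on positive numbers $\gamma_n\to0$.

**(A$_p$)** ($2<p<\infty$). There is a nondecreasing $K$ with $V_p(K)<\infty$ such that, for all $n$, $f\in\mathcal F_n$ and $0<a\le1/2$, the integrals of $(s(1-s))^{1/p}$ against $|d\phi|$ over $(0,a]$ and $[1-a,1)$ are at most $\gamma_n$ times the corresponding integrals against $dK$.

**(A$_\infty$)** $\sup_{\mathcal F_n}V_\infty(\phi)=O(\gamma_n)$.

**(B)** $n\sup_{\mathcal F_n}|\bar\phi+\operatorname{Var}\phi/2|\to0$.

Mason (2001, Propositions 2.4 and 2.5) deduced the next result from the approximation of Komlós, Major and Tusnády [KMT] (1975) and its weighted refinement. His further assumption $\operatorname{Var}\phi=O(\gamma_n^2)$ follows from (2).

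**Theorem 1.1** (Mason). *One has $\Delta(\mathcal E_{0,n},\mathcal E_{1,n};\mathcal F_n)\to0$ under (A$_p$) and (B) when $\gamma_n=n^{-1/2}$, and under (A$_\infty$) and (B) when $\gamma_n=o(n^{-1/3})$.*

For Hölder classes of order $\alpha>1/2$, Nussbaum (1996) had proved such an equivalence on uniform neighborhoods of radius $n^{-1/4}/\log n$. From it he obtained global equivalence with the experiment $\mathcal E_{2,n}$ of observing

$$Y(t)=2n\int_0^t\sqrt{f(s)}\,ds+n^{1/2}W(t),\qquad0\le t\le1,$$

with $W$ a Wiener process. Brown, Carter, Low and Zhang (2004) extended the global result to sets of densities, bounded away from zero, that are compact in the Besov spaces $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. Ray and Schmidt-Hieber (2018) found the order of the distance to $\mathcal E_{2,n}$ on Hölder classes with $1/2<\alpha\le1$. These theorems do not say where (1) ceases to be a valid approximation. Nor do they cover Mason's classes, in which $\phi$ may jump and may be unbounded.

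We shall find the order of the distance, with no logarithmic loss. Set

$$M(f)=\int f\,1\{f>2\},\qquad \mathcal F_p(\gamma,\mu)=\{f:V_p(\phi)\le\gamma,\ M(f)\le\mu\}.$$

The constants implicit in $\lesssim$ and $\asymp$, and the meaning of "large $n$", depend only on $p$, or on $\alpha$ and $R$ in the Hölder case.

**Theorem 1.2.** *Let $2<p<\infty$. For all $n\ge2$, $0<\gamma\le1$ and $0\le\mu\le1$,*

$$\Delta(\mathcal E_{0,n},\mathcal E_{1,n};\mathcal F_p(\gamma,\mu))\asymp\min\{1,\ n\mu+n^{1/p}\gamma+n^{1/6}\gamma^{4/3}\}.\tag{3}$$

*In particular, the distance on $\mathcal F_p(\gamma_n,\mu_n)$ tends to zero if and only if $n\mu_n\to0$ and $\gamma_n=o(n^{-1/\min(p,8)})$.*

**Theorem 1.3.** *For all large $n$ and $n^{-1/2}(\log n)^{3/2}\le\gamma\le1$,*

$$\Delta(\mathcal E_{0,n},\mathcal E_{1,n};\{f:V_\infty(\phi)\le\gamma\})\asymp\min\{1,n^{1/6}\gamma^{4/3}\}.$$

Now fix $1/2<\alpha\le1$ and $R>0$. Let $\mathcal C_\alpha(\gamma)$ consist of the densities with $\|\phi\|_\infty\le\gamma$ and $|\phi(s)-\phi(t)|\le R|s-t|^\alpha$ for all $s,t$.

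**Theorem 1.4.** *For all large $n$ and $n^{-\alpha/(2\alpha+1)}\le\gamma\le1$,*

$$\Delta(\mathcal E_{0,n},\mathcal E_{1,n};\mathcal C_\alpha(\gamma))\asymp\min\{1,n^{1/(4\alpha+2)}\gamma\}.$$

So Nussbaum's radius can be replaced by $o(n^{-1/(4\alpha+2)})$ and by nothing larger. For Lipschitz densities, which Mason treated at radius $o(n^{-1/3})$, the critical radius is $n^{-1/6}$.

One may ask whether another Gaussian experiment would do better. In a *Gaussian shift* one observes the orthonormal coordinates of a mean vector in a separable Hilbert space, with independent standard normal errors. The mean may depend on $f$ in any way. We call the shift *linear* if its mean is a linear function of $\phi-\bar\phi$. For instance, $\mathcal E_{1,n}$ is the linear shift with mean $\sqrt n(\phi-\bar\phi)$ in $L^2_0=\{g\in L^2:\bar g=0\}$.

**Theorem 1.5.** *(i) The lower bounds in Theorem 1.2 with $\mu=0$, and in Theorems 1.3 and 1.4, hold with any linear Gaussian shift in place of $\mathcal E_{1,n}$.*

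*(ii) Let $2<p<\infty$, $n\ge2$ and $0<\gamma\le1$. With the infimum taken over all Gaussian shifts,*

$$\inf_{\mathcal G}\Delta(\mathcal E_{0,n},\mathcal G;\mathcal F_p(\gamma,0))\asymp\Delta(\mathcal E_{0,n},\mathcal E_{2,n};\mathcal F_p(\gamma,0))\asymp\min\{1,n^{1/p}\gamma\}.$$

Hence on $\mathcal F_p(\gamma,0)$ the approximation (1) has the best possible order at all radii exactly when $p\le8$.

**Remark 1.1.** At $\gamma=n^{-1/2}$ and $\mu=0$ the distance in (3) has order $n^{-\nu}$, where $\nu=1/2-1/p$. This is the rate of the weighted approximation in Mason's proof, and no Gaussian shift improves it.

The upper bounds use the KMT dyadic scheme, read as a Markov kernel in the manner of Brown et al. (2004). We center it at an estimated density by sample splitting, as in Nussbaum (1996). The estimator adapts to the way the variation is distributed near the endpoints, which avoids a logarithm at $p=8$. The lower bounds come from three examples, one for each term in (3).

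## 2 Examples showing where equivalence stops

When $\int e^g<\infty$, write $f_g=e^g/\int e^g$ and call $g$ a *representative* of this density.

### 2.1 Two translates of a cube

Raising the density on an interval supplies more observations there, and so makes its finer features easier to estimate. In a linear Gaussian shift the same change is only a translation.

Fix Lipschitz functions $v_1,v_2$ of mean zero such that $v_1=1$ and $v_2=0$ on $(0,1/2]$, and $\int v_2^3=1$. Divide $(0,1/2]$ into $m\ge1$ equal cells. For $\theta\in\{-1,1\}^m$ let $w_\theta(s)$ equal $\theta_j\sin(4\pi ms)$ on the $j$th cell, and zero on $(1/2,1)$. For $\sigma=\pm1$ put

$$g_{\sigma,\theta}=a(\sigma v_1+t_\sigma v_2)+b\,w_\theta,\qquad b=\sqrt{m/n}.\tag{4}$$

**Proposition 2.1.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $n\ge2$, $0<a\le c_0$ and $\max(m,\log n)\le c_0na^2$. Then $t_{1}$ and $t_{-1}$ can be chosen so that the densities represented by (4) satisfy $\bar\phi+\operatorname{Var}\phi/2=0$ and, for $0<\alpha\le1$,*

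$$\|\phi\|_\infty\le Ca,\qquad|\phi(s)-\phi(t)|\le C(a+m^{\alpha+1/2}n^{-1/2})|s-t|^\alpha.\tag{5}$$

*On this family, every linear Gaussian shift is at distance at least $c\min\{1,a\sqrt m\}$ from $\mathcal E_{0,n}$.*

The proof is in Section 4.1. It compares Bayes risks on a cube, following Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). The quantity $a\sqrt m$ is familiar as the cost of enlarging a sample by the fraction $a$ in an $m$-dimensional product model; see Axelrod et al. (2022).

### 2.2 A step near an endpoint

Binary experiments with few expected observations were used for a related purpose by Ray and Schmidt-Hieber (2019).

**Proposition 2.2.** *Let $0<a\le1/2$ and $g=a1_{(0,1/(2n)]}$. On $\{1,f_g\}$, every Gaussian shift is at distance at least $ca$ from $\mathcal E_{0,n}$, for an absolute constant $c>0$.*

*Proof.* Let $P_0,P_1$ be the two laws of the sample, and set

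$$\eta=1-\Big(1+\frac{e^a-1}{2n}\Big)^{-n}\in[a/3,1/3].$$

Then $P_1\ge(1-\eta)P_0$ as measures, with equality on the event that $(0,1/(2n)]$ contains no observation. This event has $P_0$-probability at least $1/2$, so $P_0$ and $P_1$ are at least $\eta/2$ apart.

By sufficiency, take the Gaussian laws to be $Q_0=N(0,1)$ and $Q_1=N(d,1)$ with $d\ge0$. Suppose there are kernels in both directions with error at most $\varepsilon\le\eta/8$. One direction gives $d\ge\eta/2-2\varepsilon\ge\eta/4$. The other gives $(1-\eta)Q_0(A)-Q_1(A)\le2\varepsilon$ for every event $A$. On $A=(-\infty,-8]$ we have $dQ_1/dQ_0\le e^{-2\eta}$. Hence, with $\Phi$ the standard normal distribution function,

$$2\varepsilon\ge(1-\eta-e^{-2\eta})\Phi(-8)\ge\eta\Phi(-8)/3.\qquad\square$$

### 2.3 Mass that the drift does not see

**Proposition 2.3.** *Let $2<p<\infty$, let $g$ be a step function, and let $0\le\mu<1$. Put*

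$$f_i=(1-\mu)f_g+\mu\varepsilon^{-1}1_{((i-1)\varepsilon,i\varepsilon]},\qquad i=1,2.$$

*As $\varepsilon\to0$ with $n$ fixed, $V_p(\log f_i)\to V_p(g)$, $\log f_i\to\log((1-\mu)f_g)$ in $L^2$, and*

$$\liminf\Delta(\mathcal E_{0,n},\mathcal E_{1,n};\{f_1,f_2\})\ge\tfrac12(1-(1-\mu)^n).$$

*Proof.* The spike in $\log f_i$ has height $O(\log(1/\varepsilon))$ and lies in $(0,2\varepsilon]$. This gives the first two assertions, and shows that the distance between the two Gaussian laws tends to zero. The probability that the sample meets $(0,\varepsilon]$ tends to $1-(1-\mu)^n$ under $f_1$ and to zero under $f_2$. The last assertion follows by the triangle inequality. $\square$

### 2.4 The radius under Mason's hypotheses

Condition (B) excludes the hidden mass of Proposition 2.3 at small radii. At larger radii a negative third cumulant of $\phi$ can offset that mass in (B). This accounts for the exponent 3 below.

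**Proposition 2.4.** *Let $2<p<\infty$ and $\gamma_n\to0$, and take any row of the table.*

| Hypotheses | Critical radius $r_n$ |
|---|---|
| (A$_p$) and (B) | $n^{-1/\min(p,3)}$ |
| (A$_p$) and $n\sup_{\mathcal F_n}M(f)\to0$ | $n^{-1/\min(p,8)}$ |
| (A$_\infty$), with or without (B) | $n^{-1/8}$ |

*If $\gamma_n/r_n\to0$, the hypotheses imply $\Delta(\mathcal E_{0,n},\mathcal E_{1,n};\mathcal F_n)\to0$. If $\gamma_n/r_n\to\infty$, there are finite classes satisfying them for which this distance has a positive lower limit.*

## 3 Proofs of Theorems 1.2–1.5

### 3.1 The lower bounds

Take $a=c_1\gamma$ and $m=\lfloor(na^2)^{1/3}\rfloor$, with $c_1$ small. Proposition 2.1 applies if $n\gamma^2\ge C_1\log n$ for a large constant $C_1$. By (5) with $\alpha=1$, its densities satisfy $f\le2$ and $V_p(\phi)\le V_\infty(\phi)\le\gamma$. This gives a lower bound of order $\min\{1,n^{1/6}\gamma^{4/3}\}$ against all linear shifts, which covers Theorem 1.3.

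For finite $p$, Proposition 2.2 with $a=\min\{1/2,n^{1/p}\gamma\}$ gives the order $\min\{1,n^{1/p}\gamma\}$ on $\mathcal F_p(\gamma,0)$ against all Gaussian shifts. This also covers the case $n\gamma^2<C_1\log n$, since then

$$n^{1/6}\gamma^{4/3}=\gamma(n\gamma^2)^{1/6}\lesssim n^{1/p}\gamma.$$

The term $n\mu$ comes from Proposition 2.3 with $g=0$ and mass $\mu/2$.

For Theorem 1.4 use Proposition 2.1 with $a=c_1\gamma$ and $m=\lfloor c_2n^{1/(2\alpha+1)}\rfloor$, choosing first $c_1$ and then $c_2$ small. Its hypotheses hold for large $n$ because $n\gamma^2\ge n^{1/(2\alpha+1)}$, and (5) places the family in $\mathcal C_\alpha(\gamma)$. All the lower bounds are now proved.

### 3.2 A dyadic kernel with a movable center

We need two known facts. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $F_k$ be the distribution function of the sum of a binomial $(k,1/2)$ variable and an independent uniform $(-1/2,1/2)$ variable $U$.

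**Fact 3.1** (Brown et al. (2004), Theorem 5; see their (3.7)). *Let $k\ge0$, $|\delta|<1$ and $\beta\in\mathbb R$. If $N$ is binomial $(k,(1+\delta)/2)$ and independent of $U$, then the law $P$ of $\Phi^{-1}(F_k(N+U))$ satisfies*

$$H^2(P,N(\beta,1))\le C\{\delta^2+k\delta^4+(\sqrt k\,\delta-\beta)^2\},$$

*with $C$ an absolute constant.*

**Fact 3.2** (van der Vaart and Wellner (1996), Theorems 2.7.5 and 2.7.1). *Let $0<\varepsilon\le1$. A set of functions on $(0,1)$ with supremum norm and variation at most 1 contains an $\varepsilon$-net in $L^2$ with at most $\exp(C/\varepsilon)$ elements. If the $\alpha$-Hölder constant replaces the variation, the bound is $\exp(C_\alpha\varepsilon^{-1/\alpha})$.*

We also use repeatedly that two laws in a Gaussian shift are no farther apart than their means.

For a dyadic interval $I$, let $g_I$ be the average of $g$ on $I$. Let $h_I$ be the Haar function, equal to $|I|^{-1/2}$ on the left half of $I$ and $-|I|^{-1/2}$ on the right half. Set

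$$S_n(g)=\int_0^1\!\!\int_0^1\frac{(g(s)-g(t))^2}{(|s-t|+1/n)^2}\,ds\,dt.$$

**Lemma 3.1.** *For $g\in L^2$,*

$$\sum_I(n\wedge|I|^{-1})\langle g,h_I\rangle^2\lesssim S_n(g).\tag{6}$$

*If $g$ has bounded variation, then*

$$S_n(g)^{1/2}\lesssim\int\sqrt{\log\big(1+n\min(s,1-s)\big)}\,|dg|(s).\tag{7}$$

*If $g$ has $\alpha$-Hölder constant $\lesssim1$, where $1/2<\alpha\le1$, then for $D\ge1$,*

$$S_n(g)\lesssim D^{1-2\alpha}+D\|g\|^2.\tag{8}$$

*Proof.* Choose $l$ with $n\le2^l<2n$. By Parseval's identity, the left side of (6) is at most

$$\sum_{|I|\ge2^{-l}}\frac1{|I|}\int_I(g-g_I)^2=\sum_{|I|\ge2^{-l}}\frac1{2|I|^2}\int_I\!\int_I(g(s)-g(t))^2\,ds\,dt.$$

The sum of $|I|^{-2}$ over the intervals here that contain both $s$ and $t$ is $\lesssim(|s-t|+1/n)^{-2}$. This proves (6).

Integration gives $S_n(1_{(x,1)})\le2\log(1+n\min(x,1-x))$. Since $S_n^{1/2}$ is a seminorm vanishing on constants, (7) follows from Minkowski's inequality. For (8), split the double integral at $|s-t|=1/D$. $\square$

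**Lemma 3.2.** *There are kernels from $\mathcal E_{0,n}$ to $\mathcal E_{1,n}$ and back whose squared errors at $f_g$ are $\lesssim S_n(g)+n\|g\|_4^4$, for every $g$ with $\|g\|_\infty\le2$.*

*Proof.* Put $f=f_g$ and $u=f-1$. Then $e^{-4}\le f\le e^4$, $\|u\|_4\lesssim\|g\|_4$ and $\|u-\log f\|^2\lesssim\|g\|_4^4$. At an admissible cost we may therefore replace the Gaussian means $\sqrt n\langle g,h_I\rangle$ by $\beta_I=\sqrt n\langle u,h_I\rangle$. Also, by (6),

$$\Sigma:=\sum_I(n\wedge|I|^{-1})\langle u,h_I\rangle^2\lesssim S_n(g)+n\|g\|_4^4.$$

Order the dyadic intervals with $|I|\ge1/n$ by decreasing length. Let $N_I$ and $N_I'$ count the observations in $I$ and in its left half. With independent copies $U_I$ of $U$, set

$$\xi_I=\Phi^{-1}(F_{N_I}(N_I'+U_I)).$$

The counts can be recovered recursively, since $N_I'$ is the integer nearest to $F_{N_I}^{-1}(\Phi(\xi_I))$.

Put $d_I=|I|^{-1/2}\langle u,h_I\rangle$ and $\delta_I=d_I/(1+u_I)$. Given the earlier $\xi$'s, $N_I'$ is binomial $(N_I,(1+\delta_I)/2)$. With $\lambda_I=EN_I=n|I|(1+u_I)$, we have $\sqrt{\lambda_I}\,\delta_I=\beta_I/\sqrt{1+u_I}$. By Fact 3.1, the squared Hellinger distance $H_I^2$ between the conditional law of $\xi_I$ and $N(\beta_I,1)$ satisfies

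$$H_I^2\lesssim d_I^2+N_Id_I^4+(\sqrt{N_I}-\sqrt{\lambda_I})^2d_I^2+n|I|d_I^2u_I^2.$$

As $\lambda_I\gtrsim1$, we have $EN_I^2\lesssim\lambda_I^2$ and $E(\sqrt{N_I}-\sqrt{\lambda_I})^4\le E(N_I-\lambda_I)^4/\lambda_I^2\lesssim1$.

Let $P$ be the law of $(\xi_I)$ and $Q=\bigotimes N(\beta_I,1)$. Let $p_{<I},q_{<I}$ be their densities for the coordinates preceding $I$. Telescoping the Hellinger affinities and applying the Cauchy–Schwarz inequality gives

$$H^2(P,Q)=\sum_I\int\sqrt{p_{<I}q_{<I}}\,H_I^2\le\sum_I(EH_I^4)^{1/2}\lesssim\Sigma+n\sum_I|I|(d_I^4+d_I^2u_I^2).$$

The averages of $u$ on the halves of $I$ are $u_I\pm d_I$, and

$$\tfrac12\{(u_I+d_I)^4+(u_I-d_I)^4\}-u_I^4=6u_I^2d_I^2+d_I^4.$$

Multiply by $|I|$ and sum. The left side telescopes to at most $\|u\|_4^4$, by Jensen's inequality. Thus $H^2(P,Q)\lesssim\Sigma+n\|u\|_4^4$.

For the forward kernel, complete $(\xi_I)$ by independent standard normal variables for $|I|<1/n$. The additional error is at most $(\sum_{|I|<1/n}\beta_I^2)^{1/2}\le\Sigma^{1/2}$.

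For the reverse kernel, recover counts from the Gaussian coordinates, scatter the points uniformly within the finest cells, and order them at random. Applied to $P$, this produces an i.i.d. sample from the density $\tilde f$ obtained by averaging $f$ on those cells. The square of the additional error is $\lesssim n\|f-\tilde f\|^2\le\Sigma$. $\square$

For functions $g,\chi$ bounded by 1, put $\psi=g-\chi$ and

$$\ell_1(g,\chi)=S_n(\psi)+n\int(g^2+\chi^2)\psi^2+n\|\chi\|^2\|\psi\|^2,$$

$$\ell_2(g,\chi)=S_n(\psi)+n\|\psi\|_4^4.$$

**Lemma 3.3.** *Let $i\in\{1,2\}$ and $\|\chi\|_\infty\le1$. There are kernels from $\mathcal E_{0,n}$ to $\mathcal E_{i,n}$ and back, depending on $\chi$, whose squared errors at $f_g$ are $\lesssim\ell_i(g,\chi)$ whenever $\|g\|_\infty\le1$.*

*Proof.* Let $F$ be the distribution function of $f_\chi$, and set $r=\sqrt{f_\chi}$ and $c=\int\psi f_\chi$. The variables $F(X_j)$ have density $f_{\psi\circ F^{-1}}$. Both $F$ and $F^{-1}$ have Lipschitz constant at most $e^2$. So Lemma 3.2 passes to and from the Gaussian shift in $L_0^2$ with mean $\sqrt n(\psi\circ F^{-1}-c)$, with squared error $\lesssim\ell_2\lesssim\ell_1$.

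The map $v\mapsto r\,(v\circ F)$ is an isometry of $L_0^2$ onto $r^\perp$. It turns this shift into the shift in $r^\perp$ with mean $\sqrt n\,y$, where $y=r(\psi-c)$.

For $i=1$, reflect in the hyperplane orthogonal to $1+r$. (Khmaladze (2016) uses such maps to transform Brownian bridges.) The reflection takes $r$ to $-1$, and hence $r^\perp$ onto $L_0^2$. It takes $y$ to

$$y'=y-\kappa(1+r),\qquad\kappa=\bar y/(1+\bar r).$$

The function $y'-(\psi-\bar\psi)$ has mean zero and differs by a constant from $(r-1)(\psi-c-\kappa)$. Since $|r-1|\lesssim|\chi|+\|\chi\|$ and $|c|+|\kappa|\lesssim\|\psi\|$, we obtain

$$n\|y'-(\psi-\bar\psi)\|^2\lesssim\ell_1.$$

Translate by the known vector $\sqrt n(\chi-\bar\chi)$ to reach $\mathcal E_{1,n}$.

For $i=2$, adjoin an independent standard normal coordinate in the direction $r$, and translate by $2\sqrt n\,r$. The mean becomes $\sqrt n(2r+y)$. Because $\int(\psi-c)f_\chi=0$, Taylor's formula gives

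$$2\sqrt{f_g}=2re^{(\psi-c)/2}\Big(\int e^{\psi-c}f_\chi\Big)^{-1/2}=2r+y+O(\psi^2+\|\psi\|^2).$$

The squared distance between the means is therefore $\lesssim n\|\psi\|_4^4$.

In both cases the operations on the Gaussian observation can be undone, so the bounds hold in both directions. $\square$

### 3.3 Estimating the center

From now on $n\ge2$, and $k$ is $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, so that $n/3\le k\le n$.

**Lemma 3.4.** *Let $i\in\{1,2\}$. Suppose that each of $\mathcal E_{0,k}$ and $\mathcal E_{i,k}$ has an estimator $\hat\chi$ taking finitely many values, all bounded by 1, with the following property. Every $f\in\mathcal F$ has a representative $g$, bounded by 1 and possibly depending on the experiment, such that $E_f\ell_i(g,\hat\chi)\le\varepsilon^2$. Then $\Delta(\mathcal E_{0,n},\mathcal E_{i,n};\mathcal F)\lesssim\varepsilon$.*

*Proof.* Consider the three experiments

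$$\mathcal E_{0,k}\otimes\mathcal E_{0,n-k},\qquad\mathcal E_{0,k}\otimes\mathcal E_{i,n-k},\qquad\mathcal E_{i,k}\otimes\mathcal E_{i,n-k}.$$

Consecutive ones share a factor. Keep that factor, compute $\hat\chi$ from it, and apply Lemma 3.3 with center $\hat\chi$ to the other factor. As $\ell_i$ increases with the sample size, the error in either direction is $\lesssim E_f\ell_i^{1/2}\le\varepsilon$. The first experiment is $\mathcal E_{0,n}$. The last is equivalent to $\mathcal E_{i,n}$, because the sum of its two processes is sufficient. $\square$

The following notation lets us treat the three experiments together.

| Experiment | $u$ | $\nu(v)$ | $T(x)$ |
|---|---|---|---|
| $\mathcal E_{0,k}$ | $f-1$ | $k^{-1}\sum_jv(X_j)-\bar v$ | $\log(1+x)$ |
| $\mathcal E_{1,k}$ | $\phi-\bar\phi$ | $k^{-1}\int v\,dZ$ | $x$ |
| $\mathcal E_{2,k}$ | $2\sqrt f-2$ | $k^{-1}\int v\,dY-2\bar v$ | $2\log(1+x/2)$ |

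In each row $g=T(u)$ represents $f$. We shall have $|u|\le1/2$, estimate $u$ by some $\hat u$ with $|\hat u|\le1/2$, and take $\hat\chi=T(\hat u)$. Note that $T(0)=0$ and that $T$ is 2-Lipschitz on $[-1/2,1/2]$. For $\|v\|_\infty\le1$,

$$E\exp\{k(\nu(v)-\langle u,v\rangle)\}\le\exp(2k\|v\|^2).\tag{9}$$

This is immediate in the Gaussian rows. In the first row it follows from $e^x\le1+x+x^2$ for $|x|\le1$.

The next lemma is a form of complexity penalization, as in Barron and Cover (1991).

**Lemma 3.5.** *Assume $|u|\le1/2$. Let $\mathcal N$ be a finite set of functions supported on an interval $J$ and bounded by $1/2$, with weights $\pi(v)\ge0$ satisfying $\sum_{\mathcal N}e^{-\pi(v)}\le1$. Put $\Lambda(v)=n\int_J(v-u)^2+\pi(v)$. There is an estimator $\hat u\in\mathcal N$ such that*

$$E\Lambda(\hat u)^4\lesssim(1+\min_{\mathcal N}\Lambda)^4.$$

*Proof.* Let $\hat u$ maximize $\Gamma(v)=\frac k{16}(\nu(v)-\|v\|^2/2)-2\pi(v)$, and let $v_0$ minimize $\Lambda$. Write $d(v)=\int_J(v-u)^2$. By (9) and $\|v-v_0\|^2\le2d(v)+2d(v_0)$,

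$$P\{\hat u=v\}\le Ee^{\Gamma(v)-\Gamma(v_0)}\le\exp\Big\{-\frac k{64}d(v)-2\pi(v)+\frac{3k}{64}d(v_0)+2\pi(v_0)\Big\}.$$

Consequently $E\exp(\Lambda(\hat u)/192)\le\exp(2\Lambda(v_0))$. Apply Markov's inequality and integrate the tail. $\square$

### 3.4 The upper bound in Theorem 1.2

Put $\tau=n^{1/p}\gamma$. We may assume that $\mu\le1/4$ and that $\tau$ is below a small constant depending on $p$.

*Step 1. Removing the ends.* Choose $L$ with $8n\le2^L<16n$, and let $A=(0,2^{-L}]\cup(1-2^{-L},1)$. Set

$$h=\phi-\phi(1/2),\qquad h^\circ=h1_{A^c},\qquad f^\circ=f_{h^\circ}.$$

Since $|h(t)|\lesssim\gamma\min(t,1-t)^{-1/p}$,

$$\|h^\circ\|_\infty\lesssim\tau,\qquad n\int_A|h|\lesssim\tau,\qquad n\int_Ah^2\lesssim\tau^2.\tag{10}$$

In particular $|h^\circ|\le1$, so $z=\int e^h\gtrsim1$. Also

$$3/4\le\int f1\{f\le2\}\le e/z+2|A|\le e/z+1/4.$$

Hence $z\le2e$, and $e^h\le4e$ on $\{f\le2\}$. Separating this set from its complement, we find

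$$\|f-f^\circ\|_1\le\frac2z\int_A|e^h-1|\lesssim\mu+\tau/n.$$

Replacing $f$ by $f^\circ$ thus changes the law in $\mathcal E_{0,n}$ by $\lesssim n\mu+\tau$. By (10), it changes the law in $\mathcal E_{1,n}$ by $\lesssim\tau$. It suffices to work with the densities $f^\circ$, to which $u$ now refers.

*Step 2. Blocks.* Cut $(0,1)$ at the points $2^{-j}$ and $1-2^{-j}$, $1\le j\le L$. The resulting blocks $J$ are dyadic intervals, taken open on the left. Each length occurs at most four times, and $n_J:=n|J|\ge1/16$.

Let $[v]_J$ be the sum of the supremum norm and the variation of $v$ on $J$. For a block $J=(x,2x]$ in the left half, $[h^\circ]_J\le2|d\phi|((x,1/2))$. Summing a geometric series under the integral, and treating the right half likewise, gives $\sum_J|J|^{1/p}[h^\circ]_J\lesssim\gamma$.

In each row of the table, $u=T^{-1}(h^\circ-c)$ for a constant $c$ with $|c|\lesssim\gamma$. Therefore $a_J:=[u]_J$ satisfies

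$$\sum_J|J|^{1/p}a_J\le C\gamma,\qquad a_J\le\rho_J:=C\gamma|J|^{-1/p}=C\tau n_J^{-1/p}\le\tfrac12.\tag{11}$$

Our estimators will obey $[\hat u]_J\le\rho_J$. Adjacent blocks have comparable lengths, so the variation of $\psi=T(u)-T(\hat u)$ on $J$, including the jumps at its endpoints, is then $\lesssim\rho_J$. Every point of $J$ lies within $2|J|$ of $\{0,1\}$. Thus (7) and (11) give

$$S_n(\psi)^{1/2}\lesssim\sum_J\rho_J\sqrt{\log(1+2n_J)}\lesssim\tau,\qquad\|\hat\chi\|^2\lesssim\sum_J|J|\rho_J^2\lesssim\gamma^2.\tag{12}$$

*Step 3. Estimation on a block.* We construct $\hat u$ on $J$, without knowledge of $a_J$, so that $e_J=n\int_J(\hat u-u)^2$ satisfies

$$E\{(a_J^2+[\hat u]_J^2)e_J\}\lesssim\rho_J^2+n_J^{1/3}a_J^{8/3},\qquad Ee_J\lesssim(n_J\rho_J^2)^{1/3}.\tag{13}$$

If $n_J\rho_J^2\le1$, the choice $\hat u=0$ suffices. Otherwise, for $1\le i\le\lceil(n_J\rho_J^2)^{1/3}\rceil$, consider the sets of functions on $J$

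$$\mathcal B_i=\{v:[v]_J\le\min(\rho_J,(i^3/n_J)^{1/2})\}.$$

Rescale and apply Fact 3.2 with $\varepsilon=1/i$. This yields $\mathcal N_i\subset\mathcal B_i$, with at most $e^{C'i}$ elements, such that each $v\in\mathcal B_i$ has $n\int_J(v-v')^2\le i$ for some $v'\in\mathcal N_i$.

Use Lemma 3.5 on $\bigcup_i\mathcal N_i$, with $\pi(v)=(C'+1)\min\{i:v\in\mathcal N_i\}$. The restriction of $u$ belongs to $\mathcal B_{i_0}$, where $i_0=\max\{1,\lceil(n_Ja_J^2)^{1/3}\rceil\}$. Hence $E\Lambda(\hat u)^4\lesssim i_0^4$. Moreover,

$$a_J^2\le i_0^3/n_J,\qquad[\hat u]_J^2\le\Lambda(\hat u)^3/n_J,\qquad e_J\le\Lambda(\hat u).$$

The expectations in (13) are therefore $\lesssim i_0^4/n_J$ and $\lesssim i_0$, respectively. Since $1/n_J\le\rho_J^2$, this proves (13).

*Step 4. Summation.* Let $q=\min(p,8)$. Then $n_J^{1/8}\lesssim n^{1/q}|J|^{1/p}$, and (11) gives

$$\sum_Jn_J^{1/3}a_J^{8/3}\le\Big(\sum_Jn_J^{1/8}a_J\Big)^{8/3}\lesssim(n^{1/q}\gamma)^{8/3}\le\tau^2+n^{1/3}\gamma^{8/3}.$$

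Also $\sum_J\rho_J^2\lesssim\tau^2$ and, because $p>2$, $\sum_J(n_J\rho_J^2)^{1/3}\lesssim(n\gamma^2)^{1/3}$. Together with (12) and (13), these bounds show that

$$E\ell_1(T(u),\hat\chi)\lesssim\tau^2+n^{1/3}\gamma^{8/3}.$$

Lemma 3.4 and Step 1 complete the proof. $\square$

### 3.5 The upper bounds in Theorems 1.3 and 1.4

We may assume that $\gamma$ is below a small constant. No truncation is needed.

For Theorem 1.3, apply Step 3 to the single block $J=(0,1)$, with $\rho_J=C\gamma$. By (7) and (13),

$$E\ell_1\lesssim\gamma^2\log n+\gamma^2(n\gamma^2)^{1/3}.$$

The second term dominates in the stated range, and Lemma 3.4 applies.

For Theorem 1.4, put $D=n^{1/(2\alpha+1)}$. The functions $u$ have supremum norm $\lesssim\gamma$ and Hölder constant $\lesssim1$. By Fact 3.2, their set contains a $D^{-\alpha}$-net with at most $e^{CD}$ elements. Lemma 3.5 with constant weights gives $nE\|\psi\|^2\lesssim D$. By (8) and $\gamma\ge D^{-\alpha}$,

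$$E\ell_1\lesssim D^{1-2\alpha}+D^2/n+\gamma^2D\lesssim\gamma^2D.$$

Apply Lemma 3.4 again. $\square$

### 3.6 The upper bound in Theorem 1.5

Retain Steps 1 and 2 of Section 3.4, with $\mu=0$. Now $e^h\le4e$ almost everywhere, so by (10),

$$\sqrt n\,\|\sqrt f-\sqrt{f^\circ}\|\lesssim\sqrt n\,\|e^{h/2}-e^{h^\circ/2}\|\lesssim\tau.$$

The truncation is thus admissible in $\mathcal E_{2,n}$ too. By (12) and Lemma 3.4, it suffices to find estimators with $[\hat u]_J\le\rho_J$ and

$$nE\int_J(\hat u-u)^4\lesssim\rho_J^2\log^6(2+n_J),\tag{14}$$

since the right sides sum to $\lesssim\tau^2$.

Let $\mathcal H$ consist of $|J|^{-1/2}1_J$ and the $h_I$ with $I\subset J$ and $|I|>2^{-L}$. It has at most $16n_J$ elements, each bounded by $4\sqrt n$. Applying (9) to $\pm v/(4\sqrt n)$, $v\in\mathcal H$, and using a union bound, we see that

$$\zeta=1+\sqrt n\max_{v\in\mathcal H}|\nu(v)-\langle u,v\rangle|$$

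satisfies $E\zeta^2\lesssim\log^2(2+n_J)$.

Choose $\hat u$ from a finite $n^{-1/2}$-net in $L^2$ of the ball $[\,\cdot\,]_J\le\rho_J$, so as to minimize $\max_{\mathcal H}|\nu(v)-\langle\hat u,v\rangle|$. Then $w=(\hat u-u)1_J$ has $[w]_J\le2\rho_J$, and $|\langle w,v\rangle|\le2\zeta/\sqrt n$ for $v\in\mathcal H$.

For each dyadic length $x$ with $2^{-L}<x\le|J|$, the variation bound gives $\sum_{|I|=x}\langle w,h_I\rangle^2\le4x\rho_J^2$. Hence

$$\Big\|\sum_{|I|=x}\langle w,h_I\rangle h_I\Big\|_4^4=\frac1x\sum_{|I|=x}\langle w,h_I\rangle^4\le\frac{16\zeta^2\rho_J^2}{n}.$$

The projection of $w$ on $1_J$ obeys the same bound. What remains of $w$ after these $O(\log(2+n_J))$ terms has fourth power integral at most $2^{-L}(2\rho_J)^4$. The triangle inequality in $L^4$ gives (14). $\square$

## 4 Proofs of Propositions 2.1 and 2.4

Set $\Psi(g)=\log\int e^g-\bar g-\operatorname{Var}g/2$. For $\phi=\log f_g$,

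$$\bar\phi+\operatorname{Var}\phi/2=-\Psi(g).\tag{15}$$

### 4.1 Proof of Proposition 2.1

The hypotheses give $b\le\sqrt{c_0}\,a$. All constants below are independent of $c_0$, once it is small enough.

*Choice of $t_\sigma$.* Consider (4) with a variable $t$ in place of $t_\sigma$. The function $g$ has mean zero, and its distribution under Lebesgue measure does not depend on $\theta$. Since $\int g^3=a^3(t^3+O(1+t^2))$, there is an absolute $t_0$ such that $\pm\int g^3\ge a^3$ at $t=\pm t_0$. For $|t|\le t_0$,

$$\Psi(g)=\tfrac16\int g^3+O(a^4).$$

So $\Psi(g)$ vanishes at some $t_\sigma\in[-t_0,t_0]$, the same for all $\theta$. By (15), this gives the required centering. The bounds (5) follow because $|w_\theta|\le1$ and $w_\theta$ has Lipschitz constant $4\pi m$.

*Reduction to two sampling experiments.* Let $\mathcal E^\sigma$ be $\mathcal E_{0,n}$ restricted to a fixed $\sigma$ and indexed by $\theta$. The difference $g_{1,\theta}-g_{-1,\theta}$ does not depend on $\theta$. The two corresponding restrictions of a linear Gaussian shift $\mathcal G$ are therefore translates of each other, and are equivalent. Hence

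$$\Delta(\mathcal E^+,\mathcal E^-)\le2\Delta(\mathcal E_{0,n},\mathcal G).\tag{16}$$

On $(0,1/2]$ the density is $\kappa_\sigma e^{bw_\theta}$, where $\kappa_\sigma=e^{\sigma a+O(a^2)}$ does not depend on $\theta$. On $(1/2,1)$ the density is free of $\theta$. Let $\mathcal P^\sigma$ be the experiment in which the sample size is Poisson with mean $n_\sigma=ne^{\sigma a/2}/\kappa_\sigma$.

We have $n_+\le ne^{-a/4}$ and $n_-\ge ne^{a/4}$. By discarding observations, $\mathcal E^+$ can simulate $\mathcal P^+$, and $\mathcal P^-$ can simulate $\mathcal E^-$. Chernoff's inequality bounds each error by $e^{-cna^2}$.

*A decision problem.* Give $\theta$ the uniform prior, and ask for a guess that is correct in at least $l$ coordinates. In $\mathcal P^\sigma$ the coordinates are independent under the posterior, so it is optimal to choose the more probable sign in each. The log-likelihood ratio for $\theta_j$ is $2bY_j$, where $Y_j$ is the sum of $\sin(4\pi mX_i)$ over the observations in cell $j$. Break ties at random. The number of correct guesses is then binomial $(m,q_\sigma)$ for some $q_\sigma$.

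Given $\theta_j=1$, the variable $Y_j$ is compound Poisson, with $i$th cumulant

$$\lambda\int_0^1\sin^i(2\pi s)\,e^{b\sin(2\pi s)}\,ds,\qquad\lambda=\frac{e^{\sigma a/2}}{2b^2}.$$

The ratio of its mean to its standard deviation is $e^{\sigma a/4}/2+O(b^2)$. It is a sum of $\lceil\lambda\rceil$ i.i.d. variables with variances of order one and bounded fourth moments. The case $\theta_j=-1$ is symmetric, so the Berry–Esseen theorem gives

$$q_\sigma=\Phi(e^{\sigma a/4}/2)+O(b).$$

For small $c_0$ it follows that $q_+-q_-\gtrsim a$ and $q_\pm\in[0.6,0.8]$.

Take $l=\lceil mq_-\rceil$. For $q_-\le q\le\min(q_+,q_-+m^{-1/2})$, Stirling's formula gives

$$\frac d{dq}P\{\operatorname{Bin}(m,q)\ge l\}=mP\{\operatorname{Bin}(m-1,q)=l-1\}\gtrsim\sqrt m.$$

Thus the best probability of success in $\mathcal P^+$ exceeds that in $\mathcal P^-$ by at least $c'\min\{1,a\sqrt m\}$. Best success probabilities in two experiments differ by at most their deficiency distance. Therefore

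$$\Delta(\mathcal E^+,\mathcal E^-)\ge c'\min\{1,a\sqrt m\}-2e^{-cna^2}.$$

Finally, $a\ge n^{-1/2}$ and $e^{-cna^2}\le n^{-c/c_0}$. For small $c_0$, the second term is at most half the first for all $n\ge2$. Now use (16). $\square$

### 4.2 Proof of Proposition 2.4

Suppose first that $\gamma_n/r_n\to0$. Condition (A$_p$) implies $\sup_{\mathcal F_n}V_p(\phi)=O(\gamma_n)$. The second and third rows then follow from Theorems 1.2 and 1.3, since the distance can only increase when the class is enlarged.

For the first row it remains to show that $n\sup_{\mathcal F_n}M(f)\to0$. Put $q=\min(p,3)$. By (2) and (B), $\bar\phi=O(\gamma_n^2+1/n)$, and so $n\|\phi\|_q^q\to0$ uniformly on $\mathcal F_n$. For an absolute $c>0$ and all real $x$,

$$e^x-1-x-x^2/2\ge ce^x1\{x>\log2\}-|x|^q.$$

Indeed, the left side is nonnegative for $x\ge0$, comparable to $e^x$ for $x>\log2$, and at least $-\min(x^2,|x|^3)$ for $x<0$. Substitute $x=\phi$ and integrate, using $\int e^\phi=1$. This gives, uniformly on $\mathcal F_n$,

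$$cM(f)\le-(\bar\phi+\operatorname{Var}\phi/2)+\|\phi\|_q^q=o(1/n).$$

Now suppose that $\gamma_n/r_n\to\infty$. We first find, for large $n$, finite classes on which the distance is bounded below, with $V_p(\phi)\le2r_n$ (or $V_\infty(\phi)\le2r_n$ in the third row). We adjoin the uniform density to each class, and use it alone for the remaining $n$.

For the third row, and the second when $p>8$, use the family from the first paragraph of Section 3.1 with $\gamma=n^{-1/8}$. It satisfies both (B) and $M(f)=0$. For the second row with $p\le8$, use Proposition 2.2 with $a=1/2$, where again $M(f)=0$.

For the first row take

$$g_n=-1_{(0,1/n]}\quad\text{if }p\le3,\qquad g_n=-n^{-1/3}1_{(0,1/4]}\quad\text{if }p>3.$$

Then $V_p(g_n)\le r_n$. Expansion shows that $n\Psi(g_n)$ tends to $e^{-1}-1/2$ in the first case and to $-1/64$ in the second. Both limits are negative. So $\mu_n=1-e^{\Psi(g_n)}$ is eventually positive, and $n\mu_n$ has a positive limit.

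Apply Proposition 2.3 to $g_n$ and $\mu_n$. By (15), as $\varepsilon\to0$ its two densities satisfy

$$\bar\phi+\operatorname{Var}\phi/2\to\log(1-\mu_n)-\Psi(g_n)=0.$$

A sufficiently small $\varepsilon=\varepsilon_n$ therefore secures (B), the bound $V_p(\phi)\le2r_n$, and a distance bounded away from zero.

Condition (A$_\infty$) is clear in the third row. In the other two we must exhibit a single function $K$ for (A$_p$). Set

$$\omega(a)=\sup_n\sup_{f\in\mathcal F_n}\gamma_n^{-1}\int_{\min(s,1-s)\le a}(s(1-s))^{1/p}\,|d\phi|(s).$$

The classes are finite and $r_n/\gamma_n\to0$, so $\omega$ is bounded and $\omega(a)\to0$ as $a\to0$. Let $(s(1-s))^{1/p}dK(s)$ have atoms of mass $\omega(2^{-j})-\omega(2^{-j-1})$ at $2^{-j-2}$ and $1-2^{-j-2}$, for $j\ge1$. This measure is finite. For $0<a\le1/2$, it gives mass at least $\omega(a)$ to each of $(0,a]$ and $[1-a,1)$. Hence (A$_p$) holds. $\square$
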